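# Initial-Condition-Dependent Decay Rates of Homogeneous Positive Systems With Unbounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decay estimates for homogeneous cooperative systems with unbounded delays use one rate for all initial conditions. This paper shows that the true rate can depend on the initial condition, and determines which dependence is possible along a dilation ray. We study stable continuous-time systems of degree $p>0$ that have a positive Perron vector satisfying a nondegeneracy condition. The class contains every stable scalar system with a nonzero delayed term. A solution has exponent $\beta$ if its size is $t^{-\beta/p+o(1)}$. For delays $\tau(t)\le\alpha t$ with $\alpha<1$, Feyzmahdavian, Charalambous and Johansson proved a lower bound $\beta_\alpha$ on this exponent. We show that every non-increasing function of the initial amplitude with values in $[\beta_\alpha,1]$ is the exponent produced by a single smooth delay with $\tau(t)\le\alpha t$ and $\dot\tau\le1+\varepsilon$. If $\dot\tau\le1$, all positive solutions decay at the same logarithmic rate. We also locate the transition. Under $\tau(t)\le\alpha t$ and $\dot\tau(t)\le1+\varepsilon(1+t)^{\theta-1}$, with $0<\theta\le1$, the attainable exponent functions are exactly the constants in $[\beta_\alpha,1]$ and the non-increasing functions with values in $[\beta_\alpha,\theta]$.

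## I. Introduction

Populations, concentrations and transmit powers are nonnegative quantities, and their models leave the nonnegative orthant invariant. These models are known as *positive systems* [1], [2]. When their components communicate, delays enter the dynamics. A stable positive linear system stays stable under constant delays [3] and under bounded time-varying delays [4].

The same robustness holds for nonlinear systems that are *cooperative* and *homogeneous*. Constant delays were treated in [5], [6]. Feyzmahdavian, Charalambous and Johansson [7] covered all continuous delays with $t-\tau(t)\to\infty$, with no condition on $\dot\tau$. They also bounded the decay rate, using the $\mu$-stability of [8]. For degree $p>0$ and $\tau(t)\le\alpha t$, their bound on the homogeneous norm is $O(t^{-\beta/p})$ for every $\beta$ below a threshold $\beta_\alpha\le1$. Later papers gave logarithmic rates [9], treated differential-difference equations [10], and studied stability without homogeneity [11].

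Exact rates are known for scalar equations. The linear pantograph equation was analysed by Kato and McLeod [12]. The closest nonlinear work is that of Appleby [13], who determined the decay rate for scalar equations with regularly varying nonlinearities when $\tau(t)/t$ converges to a noncritical limit in $[0,1)$, and for classes of faster growing delays. His results show that $\beta_\alpha$ is optimal in dimension one.

In [7]–[10] and [13], the rate is the same for all positive initial conditions. This looks natural, since homogeneity usually makes local and global behaviour agree. One might therefore hope to sharpen [7] into a formula that gives the true rate from the system and the delay. We show that no such formula exists, and we describe what happens instead. For systems of positive degree that satisfy the Perron-type Assumption 2 below, the results are these.

- Along a dilation ray of initial conditions, *every* non-increasing function with values in $[\beta_\alpha,1]$ is the decay exponent under one smooth delay with $\tau(t)\le\alpha t$ and $\dot\tau\le1+\varepsilon$. In particular, all small solutions can have the delay-free exponent while larger solutions have the worst exponent that [7] allows.
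- The effect is caused by information arriving out of order. If the depth of this reordering is small compared with the response time of one solution, then all positive solutions have the same logarithmic rate. This covers all delays with $\dot\tau\le1$ and $t-\tau(t)\to\infty$.
- The two results match. They give a necessary and sufficient condition for a function to be the decay exponent under a delay with $\tau(t)\le\alpha t$ and reordering depth $O(t^\theta)$.

Exponents that vary with the initial state are known in the theory of the Perron effect. Izobov and Il'in [14] obtained a continuum of Lyapunov exponents for nonlinear perturbations of linear systems. Gargyants [15] prescribed the lower Perron exponents of linear systems with unbounded coefficients. In those works a time-varying vector field is designed for the purpose. Here the vector fields are given and autonomous, only the scalar delay is chosen, and the exponents are true limits. Our comparison estimates use the max-type Lyapunov function of [7] and upper and lower solutions in the manner of [13].

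Section II fixes notation. Section III states the main results, and Section IV constructs the delay. Section V applies the results to the planar example of [7], and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

Inequalities between vectors are componentwise, and $x>0$ means that every component is positive. Given positive weights $r_1,\dots,r_n$ with maximum $r_{\max}$, the dilation by $\lambda>0$ is
$$\delta_\lambda x=(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n).$$
We write $f'(x)$ for the Jacobian, $e_j$ for the $j$th unit vector, and $(a)_+=\max\{a,0\}$. A matrix is *Metzler* if its off-diagonal entries are nonnegative. A nonnegative matrix is *primitive* if one of its powers has only positive entries.

### B. Preliminaries

All vector fields are continuous, and continuously differentiable away from the origin.

**Definition 1.** A vector field $f$ is *cooperative* if $f'(x)$ is Metzler on $\mathbb R^n_+\setminus\{0\}$. It is *non-decreasing* if $0\le x\le y$ implies $f(x)\le f(y)$. It is *homogeneous of degree $p$* if $f(\delta_\lambda x)=\lambda^p\delta_\lambda f(x)$ for all $x$ and all $\lambda>0$.

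For a cooperative $f$, the relations $0<x\le y$ and $x_i=y_i$ imply $f_i(x)\le f_i(y)$. We also use a standard fact about Metzler matrices [2]: if $Aw<0$ for some $w>0$, then $A$ is invertible and $-A^{-1}\ge0$. If $A$ is also irreducible, all entries of $-A^{-1}$ are positive.

## III. Decay Exponents of Homogeneous Cooperative Systems

### A. Problem Statement

We study the system
$$\dot x(t)=f(x(t))+g(x(\sigma(t))),\qquad \sigma(t)=t-\tau(t),\qquad t\ge0. \tag{1}$$
A *delay* is a continuous function $\tau\ge0$ with $\sigma(t)\to\infty$. A solution is called *positive* if its continuous initial function is strictly positive.

**Assumption 1.** The field $f$ is cooperative, $g$ is non-decreasing, and both are homogeneous of degree $p>0$.

**Assumption 2.** There are $v>0$ and $\rho\in(0,1)$ such that
$$f(\delta_\rho v)+g(v)=0,\qquad g(v)>0, \tag{2}$$
and the matrix $-f'(v)^{-1}g'(v)$ is primitive.

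Condition (2) reads $g_i(v)=-\rho^{p+r_i}f_i(v)$. Hence $f(v)<0$ and $f(v)+g(v)<0$, so (1) is globally asymptotically stable for every delay [7, Theorem 1]. By Euler's identity, $f'(v)$ maps $(r_iv_i)_i$ to $((p+r_i)f_i(v))_i<0$. The matrix in Assumption 2 is therefore well defined and nonnegative. Examples are given in Sections III-D and V.

For $x>0$, put
$$\xi_i=(x_i/v_i)^{1/r_i},\qquad U=\max_i\xi_i,\qquad L=\min_i\xi_i,$$
so that $\delta_Lv\le x\le\delta_Uv$. Along a solution we write $U(t)$ and $L(t)$. Let $a_i=-f_i(v)/(r_iv_i)>0$. Assumption 1 and (2) give
$$\frac{\dot\xi_i}{\xi_i}\le a_iU^p\Big[\Big(\frac{\rho y}{U}\Big)^{p+r_i}-1\Big]\quad\text{if }\xi_i(t)=U(t)\text{ and }U(\sigma(t))\le y, \tag{3}$$
$$\frac{\dot\xi_i}{\xi_i}\ge a_iL^p\Big[\Big(\frac{\rho y}{L}\Big)^{p+r_i}-1\Big]\quad\text{if }\xi_i(t)=L(t)\text{ and }L(\sigma(t))\ge y. \tag{4}$$
Consequently, every positive solution exists for all time and satisfies
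$$U(t)\le\max_{s\le0}U(s),\qquad L(t)^{-p}\le L(0)^{-p}+pt\max_ia_i. \tag{5}$$

For a fixed delay, ordered initial functions give ordered solutions, by the comparison theorem for quasimonotone equations [1, Theorem 5.1.1]. Strict order between positive solutions also persists. Indeed, on a bounded time interval their difference $w\ge0$ satisfies $\dot w_i\ge-Kw_i$ for some $K$.

For $t>1$, define
$$\underline z=-p\ln U,\qquad \overline z=-p\ln L,\qquad \underline\beta(t)=\frac{\underline z(t)}{\ln t},\qquad \overline\beta(t)=\frac{\overline z(t)}{\ln t}.$$

**Definition 2.** A positive solution has *exponent* $\beta$ if both $\underline\beta(t)$ and $\overline\beta(t)$ tend to $\beta$. Equivalently,
$$x_i(t)=t^{-\beta r_i/p+o(1)},\qquad i=1,\dots,n.$$
Fix any $u>0$, and let $x_\lambda$ be the solution with constant initial function $\delta_\lambda u$. A delay has *profile* $P:(0,\infty)\to\mathbb R$ if $x_\lambda$ has exponent $P(\lambda)$ for every $\lambda>0$.

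Set
$$h=p\ln\frac1\rho,\qquad \beta_\alpha=\min\Big\{1,\frac{h}{\ln(1/(1-\alpha))}\Big\}\quad(0<\alpha<1),\qquad\beta_1=0.$$
Suppose that $\tau(t)\le\alpha t$ for all large $t$, with $\alpha<1$. By [7, Corollary 2(ii)], $U(t)=O(t^{-\beta/p})$ for every $\beta\in(0,1)$ such that
$$f_i(v)+(1-\alpha)^{-(1+r_i/p)\beta}g_i(v)<0\quad\text{for all }i.$$
By (2), these are exactly the positive $\beta<\beta_\alpha$. Together with (5), this yields
$$\beta_\alpha\le\liminf_{t\to\infty}\underline\beta(t)\le\limsup_{t\to\infty}\overline\beta(t)\le1. \tag{6}$$

Every profile is thus non-increasing, with values in $[\beta_\alpha,1]$. We ask what further restrictions it must obey. The answer depends on the *reordering depth*
$$\omega(t)=\bar\sigma(t)-\sigma(t),\qquad\bar\sigma(t)=\max_{0\le s\le t}\sigma(s).$$
This is the amount by which the information in use is older than the newest information used so far. It vanishes if $\dot\tau\le1$.

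### B. Decay Rates Under Shallow Reordering

A state of size $U$ responds on the time scale $U^{-p}$. The first theorem shows that reordering below this scale cannot separate the rates of different solutions.

**Theorem 1.** *Let Assumption 1 and (2) hold. Suppose that one positive solution of (1) satisfies*
$$\omega(t)\,U(\sigma(t))^p\to0. \tag{7}$$
*Let $y$ solve*
$$\dot y(t)=-y(t)^p\big[y(t)-\rho\,y(\bar\sigma(t))\big],\qquad y(t)=1\text{ for }t\le0.$$
*Then $y$ decreases to zero, and every positive solution of (1) satisfies $\ln x_i(t)/\ln y(t)\to r_i$ for all $i$.*

*Proof.* Let $w=y-\rho\,y\circ\bar\sigma$, so that $w(0)=1-\rho$. While $y$ and $w$ are positive, $y$ decreases and $y\circ\bar\sigma$ does not increase. The lower Dini derivative of $w$ is then at least $\dot y\ge-w$. Hence $y>w\ge(1-\rho)e^{-t}$ for all $t\ge0$. A positive limit of $y$ would force $\dot y$ to have a negative limit, so $y\to0$. With $q=\rho\,y(\bar\sigma)/y\in(0,1)$, we have $\dot y/y=-y^p(1-q)$.

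Take any positive solution. Choose $c>0$ such that $L>cy$ on the initial interval and $c^pa_i\max\{1,p+r_i\}<1$ for all $i$. At a first time when $\xi_i=L=cy$, we would have $L(\sigma)\ge cy(\bar\sigma)$. Then (4) gives
$$\dot\xi_i/\xi_i\ge-a_ic^py^p(1-q^{p+r_i})>-y^p(1-q)=\dot y/y,$$
which is impossible. Thus $L>cy$ for all time.

Applying this to the solution in (7) shows that $\omega\,y(\sigma)^p\to0$. Since $-\dot y/y\le y^p$,
$$0\le\ln\frac{y(\sigma)}{y(\bar\sigma)}\le\omega\,y(\sigma)^p\to0.$$
Fix $\eta\in(0,1)$ and put $Y=y^{1-\eta}$. Because $q<1$, there is $t_1$ such that $\rho Y(\sigma(t))/Y(t)\le\rho^{\eta/2}$ for $t\ge t_1$. For any positive solution, choose $M$ such that $U<MY$ up to time $t_1$ and $a_iM^p(1-\rho^{\eta p/2})>1$ for all $i$. At a first time when $\xi_i=U=MY$, (3) gives
$$\dot\xi_i/\xi_i<-Y^p\le-y^p\le\dot Y/Y,$$
which is again impossible. So $cy<L\le U<My^{1-\eta}$. As $\eta$ is arbitrary, the result follows. ∎

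### C. Attainable Decay Profiles

The main construction shows that deeper reordering allows any monotone dependence on the initial amplitude.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\alpha\in(0,1]$, $\beta_\alpha<\theta\le1$ and $\varepsilon>0$. Every non-increasing function $P:(0,\infty)\to[\beta_\alpha,\theta]$ is the profile of a $C^\infty$ delay satisfying*
$$0\le\tau(t)\le\alpha t,\qquad\dot\tau(t)\le1+\varepsilon(1+t)^{\theta-1},\qquad t\ge0. \tag{8}$$

*Proof.* See Section IV. ∎

No continuity of $P$ is required. Together, the two theorems give a complete list of profiles.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$, $\theta\in(0,1]$ and $\varepsilon>0$. For a function $P:(0,\infty)\to\mathbb R$, conditions (i)–(iii) are equivalent.*

*(i) $P$ is the profile of a delay with $\tau(t)\le\alpha t$ for all large $t$ and $\omega(t)=O(t^\theta)$.*

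*(ii) $P$ is the profile of a $C^\infty$ delay satisfying (8).*

*(iii) $P$ is a constant in $[\beta_\alpha,1]$, or $P$ is non-increasing with values in $[\beta_\alpha,\theta]$.*

*Proof.* Integrating the bound on $\dot\tau$ shows that (ii) implies (i).

Assume (i). Then $P$ is non-increasing, with values in $[\beta_\alpha,1]$ by (6). If $P(\lambda)>\theta$ for some $\lambda$, then $x_\lambda$ satisfies (7), because $\sigma(t)\ge(1-\alpha)t$ for large $t$. By Theorem 1, $P$ is constant. This proves (iii).

Assume (iii). Nonconstant profiles are supplied by Theorem 2. The profile $P\equiv1$ is obtained with $\tau=0$, by (6) applied with a small $\alpha$. For $P\equiv b\in[\beta_\alpha,1)$, take $\tau(t)=\alpha't$ with $\alpha'=1-e^{-h/b}\le\alpha$. Then $\beta_{\alpha'}=b$, so $\liminf\underline\beta\ge b$. Put $t_k=e^{kh/b}$. By (4), the minimum of $L$ on $[t_k,t_{k+1}]$ is at least $\rho$ times its minimum on $[t_{k-1},t_k]$. Hence $L(t)\ge ct^{-b/p}$ for $t\ge1$, and the exponent is $b$. ∎

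A profile with a single jump already separates local from global decay as far as (6) permits.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\alpha\in(0,1]$ satisfy $\beta_\alpha<1$, and let $u>0$ and $\varepsilon>0$. There is a $C^\infty$ delay with $\tau(t)\le\alpha t$ and $\dot\tau\le1+\varepsilon$ under which every solution with $0<x(0)\le u$ has exponent $1$, and every solution with $x(0)>u$ has exponent $\beta_\alpha$.*

*Proof.* Apply Theorem 2 with $\theta=1$, taking $P=1$ on $(0,1]$ and $P=\beta_\alpha$ on $(1,\infty)$. Since $\sigma\ge0$, a solution is determined by $x(0)$. Each solution in the statement lies between two solutions $x_\lambda$ that have the asserted exponent. ∎

Thus the exponent of [7] cannot be improved even for delays under which all small solutions have the delay-free exponent. For such a delay, any rate valid for all initial conditions is conservative near the origin by a power of $t$. When $\alpha=1$, the larger solutions in Corollary 1 converge to zero more slowly than every power of $t$.

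**Remark 1.** Positive degree is essential. If $p=0$, dilations map solutions to solutions. Any two positive solutions are then within constant factors of each other, for every delay.

### D. A Special Case: Scalar Systems and Power Nonlinearities

Consider
$$\dot x(t)=-a\,x(t)^{p+1}+b\,x(t-\tau(t))^{p+1},\qquad a>b>0,\quad p>0.$$
Assumption 2 holds with $v=1$ and $\rho=(b/a)^{1/(p+1)}$. Therefore Theorem 3 applies with
$$\beta_\alpha=\min\Big\{1,\frac{p\,\ln(a/b)}{(p+1)\ln(1/(1-\alpha))}\Big\}.$$
The constant profiles produced by proportional delays agree with the rates found in [13]. When $\beta_\alpha<1$, Theorem 3 shows that the independence of the initial function in [13] is lost if convergence of $\tau(t)/t$ is replaced by the bound $\tau(t)/t\le\alpha$.

More generally, let $f(x)=Ax^{[p+1]}$ and $g(x)=Bx^{[p+1]}$, with componentwise powers. Suppose that $A$ is Metzler, $B\ge0$ has no zero row, $A+B$ is Hurwitz, and $-A^{-1}B$ is primitive. Then Assumption 2 holds, with $\rho^{p+1}$ and $v^{[p+1]}$ the Perron root and Perron vector of $-A^{-1}B$.

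## IV. Construction of the Delay

This section proves Theorem 2, and Assumptions 1 and 2 are in force throughout.

The basic device is a *gate*. It first makes the state small and then reads a large past state for a time $d$. Solutions with $U^{-p}\ll d$ recover their size, while those with $U^{-p}\gg d$ do not. A sequence of gates drives solutions of different sizes towards different exponents. To place the dividing lines at prescribed initial conditions, we use homogeneity to trade a change of amplitude for a change of time scale.

Until the smoothing step in Lemma 4, $\sigma$ may be piecewise affine and right-continuous. Inequalities (3)–(5) remain valid, with right derivatives. We call
$$S=\overline z-\underline z=p\ln(U/L)$$
the *spread* of a state. In Lemmas 1–3, constants depend only on the system.

### A. Response Times

**Lemma 1.** *There is $C>0$ such that the following statements hold for a positive solution on any interval $[t_0,t_1]$ of length $d$. The hypotheses on $\sigma(t)$ are imposed for $t\in[t_0,t_1)$.*

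*(a) If $U(\sigma)\le y$, then $U\le\max\{U(t_0),\rho y\}$. If $L(\sigma)\ge y$, then $L\ge\min\{L(t_0),\rho y\}$.*

*(b) If $U(\sigma)\le y$, $0<\eta\le1$ and $dy^p\ge C/\eta$, then $U(t_1)\le(1+\eta)\rho y$.*

*(c) If $L(\sigma)\ge y$ and $dL(t_0)^p\ge C$, then $L(t_1)\ge\rho y/2$.*

*(d) If $U(\sigma)\le y$, $U(t_0)\le y'\le y$ and $dy^p(y/y')^{r_{\max}}\le1/C$, then $U(t_1)\le2y'$.*

*Proof.* Part (a) follows from the signs in (3) and (4). Below, $c>0$ is a constant.

While $U>(1+\eta)\rho y$, (3) shows that $U^{-p}$ increases at rate at least $c\eta$ and stays below $(\rho y)^{-p}$. While $L<\rho y/2$, (4) shows that $L^{-p}$ decreases at rate at least $c$. So the bounds in (b) and (c) are reached by time $t_1$, and they persist by (a).

While $U\ge y'$, (3) bounds the growth rate of $\ln U$ by $(\max_ia_i)\,y^p(y/y')^{r_{\max}}$. This gives (d). ∎

We need one variant of (b). Let $w,\tilde w>0$ satisfy $f(\delta_\rho\tilde w)+g(w)=0$ and $g(w)>0$. Measure the current state relative to $\tilde w$ and the delayed state relative to $w$. Then (3) holds with different constants $a_i$, and the same proof gives
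$$x(\sigma)\le\delta_yw\ \text{ and }\ dy^p\ge C/\eta\quad\Longrightarrow\quad x(t_1)\le\delta_{(1+\eta)\rho y}\tilde w, \tag{9}$$
where $C$ depends on $w$ and $\tilde w$.

### B. Holds and Gates

A *hold* is an interval $[t_0,t_1)$ on which $\sigma\equiv t_0$. In the next two lemmas, $U_0$, $L_0$ and $S_0$ are the values at the starting time.

**Lemma 2.** *During $N$ consecutive holds, $\rho^NL_0\le L\le U\le U_0$. There are $\chi,C>0$ such that, if each hold lasts at least $e^{CN}L_0^{-p}$, then at the end*
$$U\le3\rho^NU_0,\qquad S\le(S_0-\chi N)_++C.$$

*Proof.* The first claim follows from Lemma 1(a). By Lemma 1(b) with $\eta=1/N$, each long hold multiplies $U$ by at most $(1+1/N)\rho$. This gives the bound on $U$. It also shows that each hold increases $S$ by at most $p/N$.

By the implicit function theorem, the equation $f(\delta_\rho R(w))+g(w)=0$ defines a $C^1$ map $R$ near $v$, with $R(v)=v$ and
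$$R'(v)=-f'(v)^{-1}\operatorname{diag}(\rho^{-p-r_i})\,g'(v).$$
This matrix has the same zero pattern as the one in Assumption 2. Hence $R'(v)^K$ has positive entries for some $K$. Fix $\eta_0>0$ so small that the points $w^j=v-\eta_0e_j$ have two properties:

- For $0\le k\le K$, the iterate $R^k(w^j)$ is defined and positive, and $g$ is positive there.
- For some $\zeta<1$, we have $R^K(w^j)\le\delta_\zeta v$ for all $j$.

There is $C_1$ such that $S>C_1$ implies $x\le\delta_Uw^j$, where $j$ is an index with $\xi_j=L$. Starting from such a state, apply (9) along the iterates of $w^j$, with $\eta=1/N$. After $K$ holds, $U$ has been multiplied by at most $\zeta(1+1/N)^K\rho^K$, and $L$ by at least $\rho^K$.

Divide the holds into groups of $K$ and a remainder. If some group starts with $S\le C_1$, the final spread is at most $C_1+p$. Otherwise it is at most $S_0-\lfloor N/K\rfloor p\ln(1/\zeta)+p$. Take $\chi=(p/K)\ln(1/\zeta)$. ∎

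Let $m$ be an integer with $6\rho^m\le1$, and let $H,d,\kappa>0$. The *gate* with these parameters, starting at time $t_0$, has four phases.

1. Perform $m$ holds of length $H$. Call the end time $t_1$.
2. Let $\sigma$ decrease from $t_1$ to $t_0$ with slope $-\kappa$, and then keep $\sigma=t_0$ for a time $H$. Call the end time $t_2$.
3. Keep $\sigma=t_1$ for a time $H$. Call the end time $t_3$.
4. Keep $\sigma=t_2$ for a time $d$. Call the end time $t_4$.

Throughout the gate, $t_0\le\sigma(t)\le t$, and all jumps of $\sigma$ are upward. Phase 2 produces a large state that is *newer* than the small state $x(t_1)$. This is why phase 4 can switch abruptly from a small input to a large one without a large positive $\dot\tau$.

**Lemma 3.** *During a gate, $\rho^{m+2}L_0\le L\le U\le U_0$. There is $C>0$ such that, if $HL_0^p\ge e^{Cm}$, then*
$$dL_0^p\ge e^{Cm}\ \Longrightarrow\ L(t_4)\ge\rho^2L_0/4, \tag{10}$$
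$$dU_0^p\le e^{-Cm}\ \Longrightarrow\ U(t_4)\le12\rho^mU_0. \tag{11}$$

*Proof.* Lemma 1(a) gives $U\le U_0$ throughout. It gives $L\ge\rho^mL_0$ in phase 1, $L\ge\rho^{m+1}L_0$ in phases 2 and 3, and $L\ge\rho^{m+2}L_0$ in phase 4. With these bounds, the duration requirements used below hold when $C$ is large.

Lemma 1(c), applied to the last part of phase 2, gives $L(t_2)\ge\rho L_0/2$. Applying it again in phase 4 gives (10).

Lemma 2 gives $U(t_1)\le3\rho^mU_0$, and Lemma 1(b) then gives $U(t_3)\le6\rho^mU_0$. Lemma 1(d), with $y=U_0$ and $y'=6\rho^mU_0$, gives (11). ∎

### C. Sorting Solutions by Size

Fix $\alpha$, $\theta$ and $\varepsilon$ as in Theorem 2. A *grid* is a sequence
$$\beta_\alpha<c_0<c_1<\dots<c_{J+1}<\theta,\qquad J\ge0,$$
whose mesh $\Delta=\max_i(c_{i+1}-c_i)$ satisfies
$$\Delta\le\frac{\chi c_0}{2h}. \tag{12}$$
The intervals $(c_i,c_{i+1})$ are its *cells*, and $b_0,\dots,b_J$ are their midpoints. Let $b(\cdot)$ be the step function equal to $b_i$ on $[c_i,c_{i+1})$, extended by $b_0$ to the left and by $b_J$ to the right. From now on, constants and the meaning of "large $T$" may also depend on the grid and on $\alpha,\theta,\varepsilon$.

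For a starting time $T$, put
$$s=\ln T,\qquad N=\lceil\sqrt s\,\rceil,\qquad\ell=Nh/b_0,\qquad\gamma=s^{-1/4}.$$

**Lemma 4.** *There is $C$ with the following property. For every large $T$, there are a time $T'$ with $\ln T'=s+\ell+o(1)$ and a $C^\infty$ function $\sigma\ge T$ on $[T,T']$, called a block. It equals $t$ near both endpoints, and $\tau=t-\sigma$ satisfies (8). Every solution with $-1\le\underline\beta(T)\le\overline\beta(T)\le2$ satisfies*
$$\underline z(T)-C\le\underline z(t)\le\overline z(t)\le\overline z(T)+b_J\ell+C,\qquad T\le t\le T'. \tag{13}$$
*If also $\overline\beta(T)\le c_{J+1}$, then, with $b^-=b(\underline\beta(T)-\gamma)$ and $b^+=b(\overline\beta(T)+\gamma)$,*
$$\underline z(T')\ge\underline z(T)+b^-\ell-C,\qquad\overline z(T')\le\overline z(T)+b^+\ell+C, \tag{14}$$
$$S(T')\le\big(S(T)+(b^+-b^-)\ell-\chi N\big)_++C. \tag{15}$$

*Proof. Construction.* Fix $c_{J+1}<\theta_1<\theta_2<\theta$. Starting at $T$, run gates $i=1,\dots,J$ in succession, with parameters
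$$m_i=\lfloor(b_i-b_{i-1})\ell/h\rfloor,\qquad d_i=T^{c_i},\qquad H=T^{\theta_1},\qquad\kappa=T^{\theta_2-1}.$$
Then run $N$ holds, each of which multiplies the current time by $e^{h/b_0}$.

The gates take time $O(NT^{1+\theta_1-\theta_2})=o(T)$, so $\ln T'=s+\ell+o(1)$. Since $b_0>\beta_\alpha$, we have $e^{-h/b_0}>1-\alpha$. Hence, for large $T$,
$$\max\{T,(1-\alpha)t\}\le\sigma(t)\le t.$$
Moreover, $\sigma(t)+\kappa t$ is non-decreasing, and $\kappa\le\varepsilon(1+T')^{\theta-1}$.

*Estimates.* Gate $i$ increases $\overline z$ by at most $(b_i-b_{i-1})\ell+2h$. The final holds increase it by at most $Nh=b_0\ell$. During each gate or hold, $\underline z$ stays at or above its starting value. This proves (13).

Now let $\overline\beta(T)\le c_{J+1}$. Then $\overline z\le c_{J+1}s+O(N)$ throughout the block. So the condition on $H$ in Lemma 3 and the duration condition in Lemma 2 are satisfied. Note that $\gamma s/N\to\infty$.

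- If $c_i>\overline\beta(T)+\gamma$, then $\ln(d_iL^p)\ge\gamma s-O(N)$ at the start of gate $i$. By (10), this gate increases $\overline z$ by at most a constant.
- If $c_i\le\underline\beta(T)-\gamma$, then $\ln(d_iU^p)\le-\gamma s$ at the start of gate $i$. By (11), this gate increases $\underline z$ by at least $(b_i-b_{i-1})\ell-C$.

Summing over the gates, $\overline z$ increases by at most $(b^+-b_0)\ell+C$, and $\underline z$ increases by at least $(b^--b_0)\ell-C$. Lemma 2, applied to the final holds, gives (14) and (15).

*Smoothing.* For small $\eta>0$, replace $\sigma$ by $\max\{\sigma,T+2\eta\}$ on $(T+2\eta,T'-2\eta)$ and by $t$ outside this interval. Convolve the result with an even, nonnegative mollifier supported in $[-\eta,\eta]$. Such a convolution preserves order and monotonicity, and it fixes affine functions. The smoothed function therefore satisfies the same constraints and equals $t$ near $T$ and $T'$.

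As $\eta\to0$, the smoothed functions converge to $\sigma$ in $L^1[T,T']$. The initial states under consideration form a compact subset of the open orthant. By (5), all the corresponding solutions stay in a common compact box in the open orthant, on which $f$ and $g$ are bounded and Lipschitz. Gronwall's inequality shows that the solutions converge uniformly in time and in the initial state. Choose $\eta$ so that $\underline z$ and $\overline z$ change by at most $1$, and enlarge $C$. ∎

Let $\sigma_T$ be the function on $[T,\infty)$ obtained by concatenating blocks, with endpoints $T=T_0<T_1<\cdots$. Put $\Delta_0=\frac14\min_i(c_{i+1}-c_i)$. Let $\mathcal X_T$ be the set of states at time $T$ with
$$c_0\le\underline\beta(T)\le\overline\beta(T)\le c_{J+1},\qquad\overline\beta(T)-\underline\beta(T)\le\Delta_0.$$

**Lemma 5.** *For large $T$, the solutions on $[T,\infty)$ under $\sigma_T$ have the following properties.*

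*(a) Every positive solution satisfies $b_0\le\liminf\underline\beta\le\limsup\overline\beta\le b_J$.*

*(b) Every solution starting in $\mathcal X_T$ has an exponent. For $t\ge T$, both $\underline\beta(t)$ and $\overline\beta(t)$ stay within $2\Delta$ of $\overline\beta(T)$. Moreover, $\overline\beta(t)-\underline\beta(t)\to0$ uniformly on $\mathcal X_T$.*

*(c) If the solution starts in $\mathcal X_T$ and $c_i+2\gamma\le\underline\beta(T)\le\overline\beta(T)\le c_{i+1}-2\gamma$, its exponent is $b_i$.*

*Proof.* A subscript $k$ denotes a value at $T_k$. Note that $\gamma_k$ decreases to zero, $\gamma_k\ell_k\to\infty$, and $\ell_k/s_k\to0$.

By (5), every positive solution eventually satisfies the hypothesis of (13). Summing (13) gives $\limsup\overline\beta\le b_J$. Then (14) eventually applies, with $b^-\ge b_0$. Summing it, and using (13) between endpoints, completes the proof of (a).

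Now start in $\mathcal X_T$, and put $w_k=1-s_k/s_{k+1}$. Whenever (14) applies, it gives
$$\begin{aligned}\overline\beta_{k+1}&\le(1-w_k)\overline\beta_k+w_k\big[b(\overline\beta_k+\gamma_k)+\gamma_k\big],\\ \underline\beta_{k+1}&\ge(1-w_k)\underline\beta_k+w_k\big[b(\underline\beta_k-\gamma_k)-\gamma_k\big].\end{aligned} \tag{16}$$
We may assume that $3\gamma_0\le\Delta_0$. By induction, $c_0\le\underline\beta_k\le\overline\beta_k\le c_{J+1}$, so (16) holds for all $k$.

Suppose that $\overline\beta_k\le c_{i+1}-2\gamma_k$ for some $i$ and $k$. By (16) and induction, $\overline\beta_j\le c_{i+1}-2\gamma_k$ for all $j\ge k$. Hence $b^+\le b_i$ in all later blocks, and $\limsup\overline\beta_j\le b_i$. In the same way, a bound $\underline\beta_k\ge c_i+2\gamma_k$ persists and gives $\liminf\underline\beta_j\ge b_i$. Taking $k=0$ and the nearest such bounds, we obtain
$$\underline\beta_0-\Delta\le\underline\beta_j\le\overline\beta_j\le\overline\beta_0+\Delta\quad\text{for all }j.$$
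For $T_j\le t\le T_{j+1}$, (13) places $\underline\beta(t)$ and $\overline\beta(t)$ within $O(s_j^{-1/2})$ of $[\underline\beta_j,\overline\beta_j]$. This proves (c) and the $2\Delta$ bound in (b).

Next, we show by induction that $S_k\le\Delta_0s_0$. If this holds for $k$, then $[\underline\beta_k-\gamma_k,\overline\beta_k+\gamma_k]$ contains at most one grid point. By (12), $(b^+-b^-)\ell_k\le\Delta\ell_k\le\chi N_k/2$. For large $T$, (15) gives
$$S_{k+1}\le(S_k-\chi N_k/2)_++C\le\max\{S_k,C\}\le\Delta_0s_0.$$
Hence $\overline\beta-\underline\beta\to0$ uniformly on $\mathcal X_T$.

It remains to prove convergence. If $\overline\beta_k$ has a limit point in a cell $(c_i,c_{i+1})$, then both persistent bounds for that cell hold at some $k$, and the exponent is $b_i$. Otherwise, all limit points belong to the finite set $\{c_0,\dots,c_{J+1}\}$. Since $\overline\beta_{k+1}-\overline\beta_k\to0$, there is only one. ∎

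### D. Prescribing the Profile

A *restart time* of $\sigma$ is a time $T$ such that $\sigma(t)=t$ near $T$ and $\sigma(t)\ge T$ for all $t\ge T$. Call $\sigma$ *admissible* if it is $C^\infty$ on $[0,\infty)$, satisfies (8), and has arbitrarily large restart times. Replacing an admissible $\sigma$ by $\sigma_T$ after a large restart time $T$ preserves admissibility and all earlier restart times.

Write $\underline\beta_\lambda$ and $\overline\beta_\lambda$ for the running exponents of $x_\lambda$. We use three further terms.

- The function $\sigma$ is *regular* on a compact interval $I\subset(0,\infty)$ if each $x_\lambda$, $\lambda\in I$, has an exponent $E(\lambda)\in(\beta_\alpha,\theta)$, and $\overline\beta_\lambda-\underline\beta_\lambda\to0$ uniformly on $I$.
- A *window* is a triple $(\lambda,W,t_W)$, where $W$ is an open interval and $t_W>1$. It is *respected* if $x_\lambda$ has an exponent in $W$ and $\underline\beta_\lambda(t),\overline\beta_\lambda(t)\in W$ for all $t\ge t_W$.
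- Fix a finite set $F\subset(0,\infty)$, the interval $I=[\min F,\max F]$, finitely many windows at points of $F$, and a time $t_*$. Let $\sigma$ be admissible, regular on $I$, and respect these windows. An *update* of $\sigma$ is a function with the same three properties that agrees with $\sigma$ up to a common restart time greater than $t_*$.

An update of an update is again an update. The next two lemmas are stated in this setting. The first separates initial conditions, however close they are.

**Lemma 6.** *There is an update whose exponents are strictly decreasing on $F$.*

*Proof.* The function $E$ is non-increasing. Suppose that $E(\lambda')=E(\lambda'')$ for two points $\lambda'<\lambda''$ of $F$. It suffices to separate these two exponents while preserving all existing strict inequalities on $F$, since this can be repeated finitely many times.

For small $\Delta$, choose a grid with cells of equal length $\Delta$ such that
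$$E(\lambda')=b_i\text{ for some }i,\qquad c_0<\min_FE,\qquad\max_FE+\Delta<c_{J+1}.$$
Let $T$ be a sufficiently large restart time. Dilation by $1/\nu$ adds $p\ln\nu/\ln T$ to both running exponents at time $T$. By regularity and comparison,
$$\delta_{1/\nu}x_\lambda(T)\in\mathcal X_T\qquad\text{for }\lambda\in I,\quad1\le\nu\le T^{\Delta/p}.$$
Let $\Phi(\lambda,\nu)$ be the exponent of the solution under $\sigma_T$ that starts from this state. By Lemma 5(c),
$$\Phi(\lambda',1)=b_i,\qquad\Phi(\lambda',T^{\Delta/p})=b_{i+1}.$$

Strict order gives $x_{\lambda''}(T)\ge\delta_qx_{\lambda'}(T)$ for some $q>1$. Divide $[1,T^{\Delta/p}]$ into finitely many intervals whose endpoint ratios are at most $q$. For one of them, say $[\nu',\nu]$, we have $\Phi(\lambda',\nu')<\Phi(\lambda',\nu)$. Since $\delta_{1/\nu}x_{\lambda''}(T)\ge\delta_{1/\nu'}x_{\lambda'}(T)$, comparison gives
$$\Phi(\lambda'',\nu)\le\Phi(\lambda',\nu')<\Phi(\lambda',\nu). \tag{17}$$

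We now absorb the dilation into a change of time. Put $\psi(t)=T+\nu^p(t-T)$, and define
$$\tilde\sigma=\sigma\ \text{ on }[0,T],\qquad\tilde\sigma=\psi^{-1}\circ\sigma_T\circ\psi\ \text{ on }[T,\infty).$$
For $t\ge T$, we have $T\le\tilde\sigma(t)\le t$ and
$$\tilde\sigma(t)\ge\psi^{-1}\big((1-\alpha)\psi(t)\big)=(1-\alpha)t+\alpha(1-\nu^{-p})T\ge(1-\alpha)t.$$
Also, $\dot{\tilde\sigma}(t)=\dot\sigma_T(\psi(t))\ge-\varepsilon(1+t)^{\theta-1}$, because $\psi(t)\ge t$. The function $\tilde\sigma$ equals $t$ near $T$, and the times $\psi^{-1}(T_k)$ are restart times. So $\tilde\sigma$ is admissible.

Let $X$ be the solution under $\sigma_T$ starting from $\delta_{1/\nu}x_\lambda(T)$. By homogeneity, the solution $x_\lambda$ under $\tilde\sigma$ equals $\delta_\nu X(\psi(t))$ for $t\ge T$. If $\beta$ and $\beta_X$ are corresponding running exponents of these two solutions, then
$$\beta(t)-\beta_X(\psi(t))=\frac{\beta_X(\psi(t))\ln(\psi(t)/t)-p\ln\nu}{\ln t}.$$
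Here $0\le\ln(\psi(t)/t)\le p\ln\nu\le\Delta\ln T$. For small $\Delta$, Lemma 5(b) gives $0\le\beta_X\le2$. The difference is therefore at most $\Delta$ in absolute value, and it tends to zero uniformly on $I$.

Thus $\tilde\sigma$ is regular on $I$, with exponents $\Phi(\lambda,\nu)$, and (17) separates $\lambda'$ from $\lambda''$. For $\lambda\in F$ and $t\ge T$, the new running exponents lie within $5\Delta$ of $E(\lambda)$. If $\Delta$ was chosen small enough, all windows and all previous strict inequalities are preserved. ∎

Once the exponents are distinct, they can be moved independently.

**Lemma 7.** *Suppose that $E$ is strictly decreasing on $F$. Let $E^*:F\to(\beta_\alpha,\theta)$ be strictly decreasing, with $E^*(\lambda)\in W$ for every given window $(\lambda,W,t_W)$. Then there is an update that has exponents $E^*$ on $F$ and is regular on every compact subinterval of $(0,\infty)$.*

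*Proof.* The functions $(1-a)E+aE^*$, $0\le a\le1$, form a compact family of strictly decreasing functions on $F$. Choose $\Delta>0$ so that, for each member of the family, the values are more than $4\Delta$ apart. Require also that each value be more than $4\Delta$ from $\beta_\alpha$, from $\theta$, and from the endpoints of its windows. Decrease $\Delta$ so that (12) holds for all the grids below. Choose members $E=E_0,E_1,\dots,E_M=E^*$ of the family, with $M\ge1$ and $|E_{k+1}-E_k|<\Delta/2$ on $F$.

Suppose that an update with exponents $E_k$ on $F$ has been found. Form a grid from the cells of length $\Delta$ centred at the values of $E_{k+1}$, dividing the gaps between them into cells of length at most $\Delta$. Each $E_k(\lambda)$ lies in the cell centred at $E_{k+1}(\lambda)$.

At a sufficiently large restart time $T$, regularity and comparison give $x_\lambda(T)\in\mathcal X_T$ for all $\lambda\in I$. For $\lambda\in F$, the hypothesis of Lemma 5(c) also holds. Switch to $\sigma_T$. By Lemma 5, the new function is regular on $I$ and has exponents $E_{k+1}$ on $F$. For $\lambda\in F$ and $t\ge T$, the running exponents stay within $3\Delta$ of $E_k(\lambda)$, so the windows are respected.

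After the last step, $E^*(\min F)=b_J$ and $E^*(\max F)=b_0$ for the last grid. For $0<\lambda_0\le\lambda\le\min F$, comparison gives
$$\underline\beta_{\min F}\le\underline\beta_\lambda\le\overline\beta_\lambda\le\overline\beta_{\lambda_0}.$$
The left side tends to $b_J$. By Lemma 5(a), the right side has upper limit at most $b_J$. So both running exponents tend to $b_J$ uniformly on $[\lambda_0,\min F]$. In the same way, they tend to $b_0$ uniformly on compact intervals to the right of $\max F$. ∎

*Proof of Theorem 2.* Let $Q=\{\lambda_1,\lambda_2,\dots\}$ be a countable dense subset of $(0,\infty)$ that contains all discontinuities of $P$. Let $\sigma^0(t)=t$ up to a large time $T$, and continue with $\sigma_T$ for a grid with a single cell. By Lemma 5(a) and comparison, $\sigma^0$ is regular on every compact interval. Initially there are no windows.

At stage $k\ge1$, take $F=\{\lambda_1,\dots,\lambda_k\}$. Take $t_*\ge k$ beyond all switching times used so far. Choose a strictly decreasing $E^*:F\to(\beta_\alpha,\theta)$ with $|E^*-P|<1/k$ on $F$. Apply Lemmas 6 and 7 to $\sigma^{k-1}$, obtaining an update $\sigma^k$ that has exponents $E^*$ on $F$ and is regular on every compact interval. Then add the windows
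$$\big(\lambda,\ (P(\lambda)-1/k,\ P(\lambda)+1/k),\ t_k\big),\qquad\lambda\in F,$$
with $t_k$ so large that $\sigma^k$ respects them. The window intervals at each point are nested, so the hypothesis of Lemma 7 holds at every stage.

On each bounded time interval, $\sigma^k$ is eventually independent of $k$. The limit $\sigma$ is therefore $C^\infty$ and satisfies (8). The common restart time of each update remains a restart time of $\sigma$. These times tend to infinity, so $\sigma(t)\to\infty$.

A solution up to time $t$ depends only on $\sigma$ up to time $t$. Hence the bounds on the running exponents in every window also hold for the limit $\sigma$. It follows that $x_\lambda$ has exponent $P(\lambda)$ for all $\lambda\in Q$.

Finally, let $\lambda\notin Q$, and take $\lambda'<\lambda<\lambda''$ with $\lambda',\lambda''\in Q$. Comparison gives
$$P(\lambda'')\le\liminf\underline\beta_\lambda\le\limsup\overline\beta_\lambda\le P(\lambda').$$
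Since $P$ is continuous at $\lambda$, the exponent of $x_\lambda$ exists and equals $P(\lambda)$. ∎

## V. An Illustrative Example

We return to the planar system of [7, Section V]:
$$f(x)=\begin{bmatrix}-5x_1^3+2x_1x_2\\x_1^2x_2-4x_2^2\end{bmatrix},\qquad g(x)=\begin{bmatrix}x_1x_2\\2x_1^4\end{bmatrix}.$$
It satisfies Assumption 1 with $p=2$ and weights $(1,2)$. For $v=(1,w)$, the equation in (2) becomes
$$\rho^3=\frac{w}{5-2w},\qquad\rho^4(4w^2-w)=2.$$
Substitute the first equation into the second. The left side is $5\cdot2^{-4/3}<2$ at $w=5/4$, and it exceeds $2$ at $w=3/2$. So there is a solution with $5/4<w<3/2$ and $1/2<\rho^3<3/4$. At this point, $g(v)>0$ and
$$f'(v)=\begin{bmatrix}2w-15&2\\2w&1-8w\end{bmatrix},\qquad g'(v)=\begin{bmatrix}w&1\\8&0\end{bmatrix}.$$
The first matrix is irreducible and the second has no zero column. Hence $-f'(v)^{-1}g'(v)$ has positive entries, and Assumption 2 holds.

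Take $\alpha=3/4$. Then $\beta_\alpha=2\ln(1/\rho)/\ln4<1/3$. By Theorem 2, for any $\varepsilon>0$ there is one smooth delay with $\tau(t)\le3t/4$ and $\dot\tau\le1+\varepsilon$ such that, for every $\lambda>0$, the solution starting at $(\lambda,\lambda^2)$ satisfies
$$x_1(t)^2=t^{-P(\lambda)+o(1)},\qquad x_2(t)=t^{-P(\lambda)+o(1)},\qquad P(\lambda)=\frac{\lambda+3}{3\lambda+3}.$$
No two of these solutions have the same exponent. The one starting at $(1,1)$ has exponent $2/3$, and the one starting at $(3,9)$ has exponent $1/2$.

Now tighten the derivative bound to $\dot\tau(t)\le1+\varepsilon(1+t)^{-1/2}$. By Theorem 3, this profile is no longer attainable, and any profile with a value above $1/2$ is constant. Every non-increasing function with values in $[1/3,1/2]$ is still attainable.

## VI. Conclusions

For continuous-time homogeneous cooperative systems of positive degree that satisfy Assumption 2, we have determined all decay profiles along a dilation ray under delays with $\tau(t)\le\alpha t$ and reordering depth $O(t^\theta)$. With no restriction on reordering, a profile is constrained only by monotonicity, the delay-free exponent and the bound of [7]. The condition $\dot\tau\le1$ is not needed for stability. It does, however, force a common logarithmic decay rate, and when $\beta_\alpha<1$ no bound $\dot\tau\le1+\varepsilon$ does so.

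The results identify exponents and leave factors $t^{o(1)}$ undetermined. The delays are obtained by a limiting construction and depend on the system. We have not classified the profiles of systems that violate Assumption 2.
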